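# Learning Diverse Rankings with Valued Clicks, Beyond the Ratio 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms that learn a diverse ranking of $k$ out of $n$ documents are known to earn about a $1-1/e$ fraction of the optimal payoff, less a regret that grows polynomially with $k$. We present a polynomial-time algorithm that improves both terms and allows clicks to have different values, as they do in advertising. If no click probability exceeds $\rho$, it earns the fraction $(1-e^{-\rho})/\rho$, which is NP-hard to beat. Its regret on any sequence of $T$ users is $\tilde O(\min\{\sqrt{nT/\rho},\,n^{1/3}T^{2/3}\})$, independently of $k$. For unrestricted users the regret is also $O(\sqrt{nT}\log^{3/2}k)$. We show that the factor $1/\sqrt\rho$ is unavoidable with valued clicks, although it disappears when all clicks are worth the same.

## 1. Introduction

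Radlinski, Kleinberg and Joachims (2008) formulated diverse ranking as an online problem in which each user clicks on the first appealing document in a list. Their main theorem states that the Ranked Bandits Algorithm collects

$$(1-1/e)\,OPT-O\big(k\sqrt{nT\log n}\big)$$

clicks in expectation, however the users' interests change. We strengthen this theorem in three ways.

First, we allow non-binary payoffs. Radlinski et al. point out that their analysis does not cover this case, since greedy ranking can then lose a factor close to $k$. There is also a conflict between earning and learning. Valuable documents belong at the top of the list, but a click there hides whether a cheaper document would have served the same user.

Second, we improve the ratio. The hard instances for $1-1/e$ have users who click on a relevant document with certainty. When click probabilities are at most $\rho$, we obtain

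$$\alpha(\rho)=\frac{1-e^{-\rho}}{\rho}.$$

This equals $1-1/e$ at $\rho=1$, where nothing is assumed, and it increases to 1 as $\rho$ decreases.

Third, our additive loss does not grow with the list length. For any $\epsilon\in(0,1]$, the expected payoff is at least

$$(1-\epsilon)\,\alpha(\rho)\,OPT-O\!\left(\frac{n\log^3(2/\epsilon)}{\epsilon(\epsilon+\rho)}\right).$$

The main idea is to charge each document for the revenue it displaces when the list is shuffled. We will show that, with this charge, shuffling on a $\Theta(\rho)$ fraction of the rounds costs nothing in the ratio.

## 2. Related Work

Streeter and Golovin (2008) developed the one-learner-per-rank approach for general submodular functions. For that class, Nikolaou and Terzi (2026) obtain $(1-1/e)$-regret $O(k\sqrt{nT\log(n/k)})$ while observing only the payoff.

The closest online result is due to Pasteris et al. (2024), whose sum-max functions include our payoffs. They draw $k$ documents with replacement, observe that the expected payoff is concave in the sampling distribution, and follow an estimated gradient. Using only the payoff as feedback, they obtain regret $O(\sqrt{knT\log n})$ at the ratio $1-(1-1/k)^k$. This is the best published bound we know for our problem. Their ratio is slightly above ours when $\rho$ is within $O(1/k)$ of 1. However, it does not improve as $\rho$ decreases, because sampling with replacement wastes positions on duplicates.

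Cascading bandits (Kveton et al., 2015) assume that all users share one vector of click probabilities. Regret $\tilde\Theta(\sqrt{nT})$ against the exact optimum is then possible (Vial et al., 2022), but diversity plays no role. Online ratios above $1-1/e$ are known for other structured objectives under stronger feedback (Harvey et al., 2020; Si Salem et al., 2024).

The constant $\alpha(\rho)$ comes from offline work. Barman et al. (2021), extending Dudycz et al. (2020), show that it is the approximation threshold of the corresponding coverage problem. Their algorithm solves a linear program that lists every user's relevant set, which clicks do not reveal.

Several of our tools are also borrowed. We use maximum-entropy sampling (Chen et al., 1994), a monotone coupling for it (see Broman et al., 2012), and inequalities of Marcus and Lopes (1957). Choosing a rounding scheme for its concavity is an idea of Dughmi et al. (2011). Our exponential position weights adapt those of Filmus and Ward (2014), Legendre kernels are standard in statistics (Tsybakov, 2009), and the log-barrier update follows Foster et al. (2016) and Wei and Luo (2018). What we add is the comparison inequality of Lemma 5, its estimation from one click, and the lower bound.

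## 3. Problem Formalization

Let $\mathcal D$ be a set of $n$ documents, and let $2\le k<n$. User $t$ has click probabilities $p_{td}\in[0,\rho]$, where $0<\rho\le1$. We call $\rho$ the *cap*. A click on $d$ at time $t$ has value $v_{td}\in[0,1]$. Both sequences are arbitrary and fixed in advance. The values, such as advertisers' bids, are announced at the start of each round. The click probabilities are never revealed.

In round $t$ the algorithm displays an ordered list of $k$ distinct documents. Each document $d$ independently belongs to a hidden *clickable set* $C_t$ with probability $p_{td}$. The user clicks on the first displayed member of $C_t$, if there is one. The algorithm sees this click and earns its value. Setting $\rho=1$ and all values to 1 gives the model of Radlinski et al.

The best order for a set $B$ is by decreasing value, which earns

$$f_t(B)=\mathbf E\Big[\max_{d\in B\cap C_t}v_{td}\Big],$$

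where the maximum of the empty set is 0. Let $OPT=\max_{|B|=k}\sum_{t=1}^Tf_t(B)$, attained at $B^*$. This is at least the payoff of any fixed ranking. We write $ALG$ for the algorithm's expected total payoff, and call $\alpha(\rho)\,OPT-ALG$ its *regret*.

## 4. Learning Algorithms

We present two algorithms. The first is given a cap, and the second uses the first to do without one.

### 4.1. Sort and Shuffle

For positive weights $\omega\in\mathbb R^{\mathcal D}$, define a distribution on sets of size $j$ by

$$\mu_j(S)=\frac{\prod_{d\in S}\omega_d}{e_j(\omega)},$$

where $e_j$ is the $j$th elementary symmetric polynomial. Let $x_d$ and $x'_d$ be the probabilities that $d$ is included under $\mu_k$ and $\mu_{k-1}$.

The algorithm draws a set from $\mu_k$ and usually sorts it by value. Occasionally it shuffles part of the list and learns from the click. Given $\epsilon\in(0,1]$, its parameters are

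$$\gamma=\frac\epsilon{14},\qquad \beta=\frac\rho6,\qquad \lambda=\frac\rho{72}+\gamma,\qquad \eta=\frac{\gamma\lambda}{18r^2},$$

where $r=O(\log(2/\epsilon))$ is the least odd positive integer with $r2^{-r}\le\gamma/2$. With $\mathcal L_l$ denoting the Legendre polynomial of degree $l$, let

$$K(s)=2\sum_{l=0}^{r-1}(2l+1)\mathcal L_l(1-4s)\quad\text{for }0\le s\le\tfrac12,$$

and let $K(s)=0$ for $s>1/2$. The algorithm keeps target inclusion probabilities in

$$Z=\Big\{z:\ \sum_dz_d=k,\ \ \gamma k/n\le z_d\le1\Big\},$$

and updates them using the divergence $\Delta(a,z)=\sum_d\big(a_d/z_d-1-\ln(a_d/z_d)\big)$.

**Algorithm 1: Sort and Shuffle**

Start with $z_d=k/n$ for all $d$. In each round:

1. Find weights $\omega$ for which $x\ge(1-\gamma)z$ coordinatewise.
2. Draw $S'\sim\mu_{k-1}$ and $S''\sim\mu_k$ independently. Form $S$ by adding to $S'$ a uniform element of $S''\setminus S'$.
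3. Choose mode 1, 2 or 3 with probability $\lambda$ each, and mode 0 otherwise. Draw thresholds $\theta,\theta'$ and labels $U_d$ independently and uniformly from $[0,1]$. Define $Q$ by the table below.
4. In mode 3 only, begin the list with the documents of $S$ of value at least $\theta'$, by decreasing value. Next display $Q$ by decreasing label, and then the rest of $S$ by decreasing value.
5. Set $\hat w=0$. If the user clicks on some $d\in Q$, set $\hat w_d=X/(\lambda x_d)$, with $X$ from the table.
6. Replace $z$ by $\operatorname{argmax}_{a\in Z}\ \eta\langle\hat w,a\rangle-\Delta(a,z)$.

| Mode | Shuffled set $Q$ | Score $X$ for a click on $d\in Q$ |
|---|---|---|
| 0 | $\emptyset$ | none |
| 1 | $\{d\in S:v_d\ge\theta\}$ | $(1-\beta)(1-x'_d)K(U_d)+\beta\big(e^{-\rho U_d}-\frac{1-v_d}3\big)$ |
| 2 | $\{d\in S':v_d\ge\theta\}$ | $(1-\beta)(1-\rho)\,x_dK(U_d)$ |
| 3 | $\{d\in S:\theta\le v_d<\theta'\}$ | $\beta/3$ |

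Each round takes time polynomial in $n$ and $1/\epsilon$, counting operations on real numbers. Inclusion probabilities and samples come from the usual recurrence for $e_j$. Step 6 reduces to a search for one Lagrange multiplier, which we treat as exact.

For step 1, apply gradient descent to $\psi(\ell)=\ln e_k(e^\ell)-\langle\ell,z\rangle$, with $\omega=e^\ell$. This function is nonnegative, since $z$ is a convex combination of indicators of $k$-sets. Also $\psi(0)\le k\ln n$, and its gradient $x-z$ is $k$-Lipschitz. A step of size $1/k$ lowers $\psi$ by at least $\|x-z\|^2/(2k)$. Within $O(n^2\gamma^{-4}\log n)$ steps we therefore reach $\|x-z\|\le\gamma^2k/n$, which suffices.

### 4.2. Cap Selection

The cap $\rho=1$ is always valid, but a smaller one gives a better ratio. As in other work on combining bandit algorithms (Agarwal et al., 2017), we let a master algorithm choose among guesses.

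**Algorithm 2: Cap Selection**

Create $N=\lceil1/\epsilon\rceil$ copies of Algorithm 1, with caps $1/N,2/N,\dots,1$. In each round:

1. Every copy proposes a list.
2. With probability $\epsilon$, display the list of a uniformly chosen copy and update only that copy.
3. Otherwise, let Exp3 with exploration parameter $\epsilon$ (Auer et al., 2002) choose whose list to display, and update only Exp3.

## 5. Theoretical Analysis

We first explain why $\alpha(\rho)$ is the right target. We then analyze the two algorithms and prove a lower bound.

### 5.1. The Offline Optimization Problem

Suppose all values are 1, and user $t$ has click probability $\rho$ on a set $A_t$ and 0 elsewhere. Finding $B^*$ then means maximizing $\sum_t\big(1-(1-\rho)^{|A_t\cap B|}\big)$. For fixed $\rho$ and $\delta>0$, with $k$ part of the input, it is NP-hard to approximate this maximum within $\alpha(\rho)+\delta$ (Barman et al., 2021, Theorem 1 and Table 1).

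An online algorithm can be fed random users from such an instance, after which we output the best set it displayed. Hence no polynomial-time algorithm guarantees $(\alpha(\rho)+\delta)OPT-\mathrm{poly}(n)\,T^{1-\Omega(1)}$ unless $NP\subseteq BPP$.

### 5.2. Analysis of Sort and Shuffle

We can generate $C_t$ in two stages. First put each $d$ in a set $A_t$ independently with probability $p_{td}/\rho$. Then keep each member of $A_t$ independently with probability $\rho$. It suffices to compare the algorithm with the fixed set $B^*$ conditionally on $A_1,\dots,A_T$, and then average. We therefore assume that $p_{td}=\rho$ on $A_t$ and $p_{td}=0$ elsewhere.

Until Theorem 1 we fix one round, condition on the past, and omit $t$.

**Lemma 1.** *Draw $S'\sim\mu_{j-1}$ and $S''\sim\mu_j$ independently. Adding a uniform element of $S''\setminus S'$ to $S'$ gives a set with law $\mu_j$.*

*Proof.* Condition on $S'\cap S''$ and on the symmetric difference, whose size is some odd number $2i+1$. All compatible pairs have the same product of weights. So $S'$ contains a uniform $i$-subset of the symmetric difference, and $S''$ contains a uniform $(i+1)$-subset. Adding a uniform missing element to the former gives the law of the latter. □

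In particular, $S\sim\mu_k$. For a set $A$ and $s\in[0,1]$, write $x(A)=\sum_{d\in A}x_d$ and define

$$P(s)=\mathbf E(1-s)^{|S\cap A|},\qquad W(s)=\mathbf E(1-s)^{|S'\cap A|},$$

$$W_d(s)=\mathbf E\big[(1-s)^{|(S\setminus\{d\})\cap A|}\ \big|\ d\in S\big].$$

An omitted argument means $s=\rho$.

**Lemma 2.** *(a) $W_d(s)\ge P(s)$ for all $d$, and $W_d(s)\ge W(s)$ for $d\in A$.*

*(b) For all $y\ge0$,*
$$P+W\cdot(\rho x(A)-y)\ \le\ \max\{0,1-y/k\}^k\ \le\ e^{-y}.$$

*Proof.* (a) Let $N_j$ be the mean of $(1-s)^{|Y\cap A|}$ when $Y$ is drawn from the analogue of $\mu_j$ on $\mathcal D\setminus\{d\}$. Lemma 1 gives $(1-s)N_{j-1}\le N_j\le N_{j-1}$. Now $W_d(s)=N_{k-1}$, while $P(s)$ is at most a convex combination of $N_k$ and $N_{k-1}$. For $d\in A$,

$$W(s)=(1-x'_d)N_{k-1}+x'_d(1-s)N_{k-2}\le N_{k-1}.\tag{1}$$

(b) Marcus and Lopes (1957) proved that $e_j/e_{j-1}$ and $e_j^{1/j}$ are concave on the positive orthant, for $1\le j\le n$. Let $\omega^s$ be $\omega$ with the coordinates in $A$ multiplied by $1-s$. Then $P(s)=e_k(\omega^s)/e_k(\omega)$ and $W(s)=e_{k-1}(\omega^s)/e_{k-1}(\omega)$. Thus $P(s)/W(s)$ and $W(s)^{1/(k-1)}$ are concave on $[0,1)$.

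At $s=0$, both $P(s)$ and $W(s)$ equal 1, with derivatives $-x(A)$ and $-x'(A)$. Put $u=\rho x(A)$ and $u'=\rho x'(A)$. The tangents at 0 give, by continuity if $\rho=1$,

$$P\le W\cdot(1-u+u'),\qquad W\le\Big(1-\frac{u'}{k-1}\Big)^{k-1}.$$

Hence $P+W\cdot(u-y)\le W\cdot(1+u'-y)$. If the last factor is negative, we are done. Otherwise apply the AM–GM inequality to that factor and $k-1$ copies of $1-u'/(k-1)$, which together sum to $k-y$. □

We now separate the values into layers. Let $A^\theta=\{d\in A:v_d\ge\theta\}$ and $J^\theta=|S\cap C\cap A^\theta|$. A superscript $\theta$ on $P$, $W$ or $W_d$ means that $A^\theta$ replaces $A$. The expected payoffs of $S$ and of a fixed set $B$, each sorted by value, are

$$F=\int_0^1(1-P^\theta)\,d\theta,\qquad f(B)=\int_0^1\big(1-(1-\rho)^{|A^\theta\cap B|}\big)\,d\theta.$$

Let $\mathbf E_d$ denote expectation given $d\in S\cap C$. For $d\in A^\theta$ define

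$$b_d^\theta=\rho W^\theta,\qquad g_d^\theta=\rho\,\mathbf E_d\int_0^1e^{-\rho s}s^{J^\theta-1}\,ds,\qquad h_d^\theta=\rho\,\mathbf E_d\Big[\frac1{J^\theta}\int_{v_d}^1\mathbf 1\{J^{\theta'}\ge1\}\,d\theta'\Big].$$

Set all three to 0 for $d\notin A^\theta$. Let $b,g,h$ be their integrals over $\theta\in[0,1]$, and put

$$w=(1-\beta)\,b+\beta\,(g-h/3).$$

Here $b_d$ acts as a marginal payoff, $g_d$ counts clicks weighted by position, and $h_d$ is the revenue that $d$ displaces in a shuffle. Let $\Pi$ be the algorithm's expected payoff in the round.

**Lemma 3.** *We have $\langle h,x\rangle\le F$ and $\Pi\ge F-4\lambda\langle h,x\rangle$. If $\lambda\le1/6$, then also $\Pi\ge F/2$.*

*Proof.* Compare each mode with the sorted list. A shortfall can occur only when the click is on some $d\in Q$, and it then equals $\int_{v_d}^1\mathbf 1\{J^{\theta'}\ge1\}\,d\theta'$.

In mode 1, each member of $S\cap C\cap A^\theta$ is clicked with probability $1/J^\theta$. The expected shortfall is therefore $\langle h,x\rangle$, and it cannot exceed $F$. In mode 2, each member of $Q\cap C$ is clicked with probability $1/|Q\cap C|\le2/J^\theta$. In mode 3, a click in $Q$ is possible only if $Q\cap C$ is all of $S\cap C\cap A^\theta$, so the probability is at most $1/J^\theta$.

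The three expected shortfalls thus sum to at most $4\langle h,x\rangle$. The last claim holds because mode 0 has probability $1-3\lambda$. □

**Lemma 4.** *For an integer $j\ge1$, let $y_j=\rho j+\frac\beta{1-\beta}e^{-\rho}\rho(j-1)$. Then*

$$(1-\beta)(1-e^{-y_j})+\beta(1-e^{-\rho})\ \ge\ \alpha(\rho)\big(1-(1-\rho)^j\big).$$

*Proof.* Put $i=j-1$, $\tau=\rho\big(1+\frac{\beta e^{-\rho}}{1-\beta}\big)$ and $s=1-e^{-\tau}$, so that $y_j=\rho+\tau i$. Subtract $1-e^{-\rho}$ from both sides and multiply by $e^\rho$. The claim becomes

$$(1-\beta)\big(1-(1-s)^i\big)\ge q\,\big(1-(1-\rho)^i\big),$$

where

$$q=\frac{(1-\rho)(e^\rho-1)}\rho=1-\sum_{m\ge1}\frac{m\rho^m}{(m+1)!}\le1-\frac\rho2-\frac{\rho^2}3.$$

By concavity and monotonicity, $1-(1-s)^i\ge\min\{1,s/\rho\}\big(1-(1-\rho)^i\big)$. Since $1-\beta\ge q$, it remains to show $(1-\beta)s/\rho\ge q$.

We have $(1-\beta)\tau/\rho=1-\beta(1-e^{-\rho})\ge1-\rho^2/6$. Also $\tau\le\rho/(1-\beta)\le\rho+\rho^2/5$, so $s/\tau\ge1-\tau/2\ge1-\rho/2-\rho^2/10$. The product of these two bounds is at least $1-\rho/2-\rho^2/3$. □

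The next lemma is the central step. Its second term pays for shuffling.

**Lemma 5.** *We have $w\ge0$, and for every $B\subseteq\mathcal D$,*

$$F-\frac\rho{18}\langle h,x\rangle+\langle w,\mathbf 1_B-x\rangle\ \ge\ \alpha(\rho)f(B).\tag{2}$$

*Proof.* Let $d\in A^\theta$. The integral in $g^\theta_d$ is at least $e^{-\rho}/J^\theta$. The bracket in $h^\theta_d$ is at most $1/J^\theta$, and it vanishes when $J^\theta=1$. Since $e^{-\rho}\ge1/3$, Lemma 2(a) gives

$$g_d^\theta-h_d^\theta/3\ \ge\ \rho e^{-\rho}\,\mathbf E_d\mathbf 1\{J^\theta=1\}\ =\ \rho e^{-\rho}W_d^\theta\ \ge\ \rho e^{-\rho}W^\theta.\tag{3}$$

In particular, $w\ge0$.

Next, $\mathbf E_d\,s^{J^\theta-1}=W^\theta_d(\rho(1-s))$. A change of variable gives $g^\theta_d=\int_0^\rho e^{s-\rho}W_d^\theta(s)\,ds$. Moreover, $\sum_{d\in A^\theta}x_dW^\theta_d(s)=-\frac{d}{ds}P^\theta(s)$. Integrating by parts,

$$\sigma^\theta:=1-P^\theta-\langle g^\theta,x\rangle=\int_0^\rho e^{s-\rho}\big(1-P^\theta(s)\big)\,ds.$$

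By Lemma 2(a),

$$\sigma^\theta+g^\theta_d\ge1-e^{-\rho}\qquad\text{for }d\in A^\theta.\tag{4}$$

Concavity gives $1-P^\theta(s)\ge(s/\rho)(1-P^\theta)$. Since $\int_0^1se^{s-1}ds=1/e$, it follows that

$$\sigma^\theta\ge\rho\,(1-P^\theta)/3.\tag{5}$$

Because $\beta/3=\rho/18$, the terms in $\langle h,x\rangle$ cancel on the left side of (2). That side equals $(1-\beta)E_1+\beta E_2$, where, with $j^\theta=|A^\theta\cap B|$,

$$E_1=\int_0^1\Big(1-P^\theta+W^\theta\cdot\big(\rho j^\theta-\rho x(A^\theta)\big)\Big)d\theta,$$

$$E_2=\int_0^1\sigma^\theta d\theta+\sum_{d\in A\cap B}(g_d-h_d/3).$$

Whenever $j^\theta=0$, the integrand of $E_1$ is nonnegative by Lemma 2(b) with $y=0$. Together with (5), this proves (2) when $A\cap B=\emptyset$.

Otherwise let $d^*$ be a most valuable document in $A\cap B$, with value $v^*$. For $\theta'>v^*$,

$$\mathbf E_{d^*}\mathbf 1\{J^{\theta'}\ge1\}=1-W_{d^*}^{\theta'}\le1-P^{\theta'}.$$

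So (5) gives $h_{d^*}/3\le\int_{v^*}^1\sigma^{\theta'}d\theta'$. In other words, the layers above $v^*$ pay the charge on $d^*$. Applying (4) to $d^*$ and (3) to the other members of $A\cap B$, we obtain

$$E_2\ge\int_0^{v^*}\Big(1-e^{-\rho}+\rho e^{-\rho}(j^\theta-1)W^\theta\Big)d\theta.$$

Therefore $(1-\beta)E_1+\beta E_2$ is at least

$$\int_0^{v^*}\Big[(1-\beta)\Big(1-P^\theta+W^\theta\cdot\big(y_{j^\theta}-\rho x(A^\theta)\big)\Big)+\beta(1-e^{-\rho})\Big]d\theta.\tag{6}$$

By Lemmas 2(b) and 4, the integrand is at least $\alpha(\rho)\big(1-(1-\rho)^{j^\theta}\big)$. Integrating proves (2). □

It remains to show that one click is enough to estimate $w$.

**Lemma 6.** *Let $\bar w=\mathbf E\hat w$. Then $\bar w\ge w$ and $\langle\bar w-w,x\rangle\le\gamma F$. Moreover, $|x_d\hat w_d|\le2r^2/\lambda$ and $\mathbf E\sum_dx_d^2\hat w_d^2\le9r^2F/\lambda$.*

*Proof.* By orthogonality of the Legendre polynomials, integrating a polynomial of degree less than $r$ against $K$ returns its value at 0. In particular, $\int K^2=K(0)=2r^2$. Also $|K|\le2r^2$, since $|\mathcal L_l|\le1$ on $[-1,1]$.

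Let $m_i=\int_0^1K(s)s^ids$, so that $m_0=1$ and $m_1=\dots=m_{r-1}=0$. Termwise integration shows that $2^im_i$ is a rational function of $i$, with denominator $\prod_{l=1}^r(i+l)$ and numerator of degree less than $r$. The $r$ known values determine it:

$$m_i=2^{-i}\,\frac r{i+r}\prod_{l=1}^{r-1}\frac{l-i}{l+i}.$$

As $r$ is odd,

$$0\le(i+1)m_i\le r2^{-r}\le\gamma/2\qquad\text{for all }i\ge1.\tag{7}$$

Consider the terms of $X$ that contain $K$. In modes 1 and 2, condition on $Q\cap C$ and let $J=|Q\cap C|$. A document $d\in Q\cap C$ with label $s$ is clicked with probability $s^{J-1}$, so $K(U_d)\mathbf 1\{d\text{ clicked}\}$ has mean $m_{J-1}$.

Suppose first that $m_{J-1}$ is replaced by $\mathbf 1\{J=1\}$. For $d\in A^\theta$, the two modes then contribute to $\bar w_d$, at threshold $\theta$,

$$(1-\beta)\rho\big[(1-x'_d)N_{k-1}+x'_d(1-\rho)N_{k-2}\big]=(1-\beta)\,b^\theta_d.$$

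Here we used (1) with the set $A^\theta$ and $s=\rho$. The coefficients of $K$ in the table lie in $[0,1]$. So by (7), the error from the replacement is nonnegative in each coordinate. Its inner product with $x$ is at most $(\gamma/2)\Pr(J\ge1)\le\gamma F/2$ for each of the two modes.

The other terms are exact. The term $\beta e^{-\rho U_d}$ contributes $\beta g_d$. The last term in mode 1 and the score in mode 3 together contribute, for $d\in A$,

$$-\frac{\beta\rho}3\int_0^{v_d}\!\!\int_{v_d}^1\mathbf E_d\Big[\frac1{J^\theta}-\frac{\mathbf 1\{J^{\theta'}=0\}}{J^\theta}\Big]d\theta'd\theta=-\frac\beta3h_d.$$

This proves the first two claims.

Finally, $|X|\le2r^2$. In mode 3 we have $X^2\le1$, and in modes 1 and 2 convexity gives $X^2\le K(U_d)^2+1$. In those two modes, given $J\ge1$, the clicked label has density $Js^{J-1}$, which is at most 1 on $[0,1/2]$. Thus in every mode, $X^2$ has mean at most $2r^2+1\le3r^2$ given a click in $Q$. Such a click has probability at most $F$. Summing over the three modes bounds the second moment by $3\lambda\cdot3r^2F/\lambda^2$. □

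**Theorem 1.** *For every sequence of users with cap $\rho$, every sequence of values, and every $T$, Sort and Shuffle satisfies*

$$ALG\ \ge\ (1-\epsilon)\,\alpha(\rho)\,OPT-R,\qquad R=\frac{18r^2n\ln(1/\gamma)}{\gamma\lambda}=O\!\left(\frac{n\log^3(2/\epsilon)}{\epsilon(\epsilon+\rho)}\right).$$

*If all values are 1, the algorithm may use $\lambda=1/6$, and then $R=O(n\epsilon^{-1}\log^3(2/\epsilon))$.*

*Proof.* Let $z^*=(1-\gamma)\mathbf 1_{B^*}+\gamma(k/n)\mathbf 1$. Then $z^*\in Z$ and $\Delta(z^*,z_1)\le n\ln(1/\gamma)$. The optimality condition in step 6 gives

$$\eta\langle\hat w_t,z^*-z_t\rangle\le\Delta(z^*,z_t)-\Delta(z^*,z_{t+1})+\big[\eta\langle\hat w_t,z_{t+1}-z_t\rangle-\Delta(z_{t+1},z_t)\big].$$

Put $\xi_d=\eta z_{td}\hat w_{td}$. Lemma 6 and $z_t\le x_t/(1-\gamma)$ give $|\xi_d|\le1/2$. Maximizing the bracket over all positive $z_{t+1}$ bounds it by

$$\sum_d\big(-\xi_d-\ln(1-\xi_d)\big)\le\sum_d\xi_d^2.$$

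Write $\mathcal F=\mathbf E\sum_tF_t$. Summing over $t$ and using Lemma 6,

$$\mathbf E\sum_t\langle\bar w_t,z^*-z_t\rangle\le\frac{n\ln(1/\gamma)}\eta+\frac{9\eta r^2}{(1-\gamma)^2\lambda}\mathcal F\le R+\gamma\mathcal F.$$

Multiply by $1-\gamma$. Using $\bar w_t\ge w_t\ge0$, $(1-\gamma)z_t\le x_t$, and the bias bound in Lemma 6, we get

$$\mathbf E\sum_t\big\langle w_t,(1-\gamma)^2\mathbf 1_{B^*}-x_t\big\rangle\le R+2\gamma\mathcal F.\tag{8}$$

Since $4\lambda=\rho/18+4\gamma$, Lemma 3 gives $\Pi_t+4\gamma F_t\ge F_t-\frac\rho{18}\langle h_t,x_t\rangle$. If all values are 1, then $h_t=0$, and this also holds for $\lambda=1/6$. Now average (2) for $B=B^*$ and $B=\emptyset$, giving the first weight $(1-\gamma)^2$:

$$\Pi_t+4\gamma F_t+\big\langle w_t,(1-\gamma)^2\mathbf 1_{B^*}-x_t\big\rangle\ge(1-\gamma)^2\alpha(\rho)f_t(B^*).$$

Sum over $t$ and apply (8). As $\lambda\le1/6$, Lemma 3 gives $\mathcal F\le2\,ALG$. Hence

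$$(1+12\gamma)\,ALG\ge(1-\gamma)^2\alpha(\rho)\,OPT-R.$$

The theorem follows from $(1-\gamma)^2/(1+12\gamma)\ge1-14\gamma$. □

**Corollary 1.** *Let $T\ge n$, and let $\tilde O$ hide powers of $\log(2T/n)$. With a suitable $\epsilon$, the regret is*

- *(a) $\tilde O(\min\{\sqrt{nT/\rho},\,n^{1/3}T^{2/3}\})$ in general;*
- *(b) $\tilde O(\sqrt{nT})$ for every $\rho$, if all values are 1;*
- *(c) $O(\sqrt{nT}\log^{3/2}k)$ for arbitrary values, if $\rho=1$.*

*Proof.* The regret is at most $\epsilon T+R$. For (a) take $\epsilon=\min\{\sqrt{n/(\rho T)},(n/T)^{1/3}\}$, and for (b) take $\epsilon=\sqrt{n/T}$.

For (c), note that $f(B)=v^*$ and $y_j\ge1$ when $\rho=1$. By the sharper bound in Lemma 2(b), the integrand of (6) is at least

$$\tfrac56\big(1-(1-1/k)^k\big)+\tfrac16(1-1/e)\ \ge\ 1-\frac1e+\frac1{9k},$$

where we used $(1-1/k)^k\le e^{-1-1/(2k)}$. So Theorem 1 holds with this larger ratio. Take $\epsilon=1/(9k)+\sqrt{n\ln^3(2k)/T}$. If this exceeds 1, the claim is trivial. □

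### 5.3. Analysis of Cap Selection

**Theorem 2.** *Let $\epsilon\le1/5$. Simultaneously for every valid cap $\rho$, Cap Selection satisfies*

$$ALG\ge(1-5\epsilon)\,\alpha(\rho)\,OPT-O\big(n\epsilon^{-4}\log^3(2/\epsilon)\big).$$

*Proof.* Consider a copy whose cap $\rho'$ lies in $[\rho,\rho+\epsilon]$. Since $\alpha(\rho)=\int_0^1e^{-\rho s}ds$, we have $\alpha(\rho')\ge(1-\epsilon)\alpha(\rho)$. Let $\pi_t$ be the payoff its list would earn against $C_t$. This is independent of the decision in round $t$ about which copy, if any, to update.

Condition on the update schedule and apply Theorem 1 to the rounds in which this copy is updated, comparing with $B^*$. Each round is included with probability $\epsilon/N$. Averaging over the schedule and dividing by $\epsilon/N$ gives

$$\mathbf E\sum_t\pi_t\ge(1-\epsilon)^2\alpha(\rho)\,OPT-NR/\epsilon.$$

The rounds given to Exp3 carry a $1-\epsilon$ fraction of this expectation.

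No proposed list depends on the choices of Exp3, so we may condition on the schedule and on the payoffs of all proposals. On any fixed table of rewards in $[0,1]$, Exp3 earns in expectation at least $1-(e-1)\epsilon$ times the total of the best arm, less $N\ln N/\epsilon$ (Auer et al., 2002, Theorem 3.1). Combining the bounds proves the claim. □

### 5.4. A Lower Bound for Valued Clicks

The gap between parts (a) and (b) of Corollary 1 is real. In the construction below, the good documents have ordinary click rates but attract users whom the cheap documents miss. Finding them quickly requires displaying cheap documents first. The change-of-measure argument follows the pattern of Auer et al. (2002).

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $k$ be even, $n\ge k/c$, $1/k\le\zeta\le c$ and $1\le T\le cn/\zeta^3$. For every algorithm there is a sequence of users with cap $1/k$, and fixed values in $\{1/2,1\}$, on which $ALG<OPT-2\zeta T$.*

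*Proof.* Put $a=1/(16k)$ and $\delta=6400\zeta$, where $c$ is small enough that $\delta\le1/2$. Let $\tau=a\delta/(1-a)$.

There are $k/2$ *cheap* documents of value $1/2$. The others are *premium* and have value 1. Form $k/2$ disjoint groups of $N=\lfloor2n/k\rfloor-1$ premium documents, noting that $kN\ge n$. Independently, each group has one uniformly chosen *good* document with probability $1/2$, and none otherwise. Let $G$ be the set of good documents.

Each user has an independent uniform sign, and the following click probabilities.

| Sign | Cheap | Good | Other premium |
|---|---|---|---|
| $+$ | $0$ | $a(1+\delta)$ | $a$ |
| $-$ | $1/k$ | $a(1-\delta)$ | $a$ |

Every position is reached with probability at least $3/4$ by a positive user, and at least $1/4$ by a negative user.

*Payoffs.* Let $V_G(L)$ be the expected payoff of a list $L$. Let $V^*$ be the value of $V_\emptyset$ on a list of $k/2$ premium documents followed by all the cheap ones. For premium $d\in L$, let $c_d$ count the cheap documents above $d$, and put $I(L)=\sum_dc_d/k^2$.

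When $G=\emptyset$, moving a premium document above an adjacent cheap one gains at least $a/(16k)$. Sorting $L$ thus gains at least $I(L)/256$. Deleting a premium document then loses at most $a$, while appending an unused cheap one gains at least $1/(16k)=a$. Finally, making one document good changes the payoff by at most $a\delta$. Hence

$$V_G(L)\le V^*-I(L)/256+a\delta\,|L\cap G|.\tag{9}$$

Now take $k/2$ premium documents that include $G$, followed by the cheap ones. With $q=1-(1-1/k)^{k/2}\ge1/3$, this list earns

$$1-\tfrac12(1-a)^{k/2}\Big[(1-\tau)^{|G|}+(1-q/2)(1+\tau)^{|G|}\Big].$$

Put $\xi=\tau|G|\le1/31$. Since $(1\pm\tau)^{|G|}\le1\pm\xi+\xi^2$, the payoff exceeds $V^*$ by at least

$$\tfrac12(1-a)^{k/2}\,\xi\,(q/2-2\xi)\ge a\delta|G|/25.$$

As $\mathbf E|G|=k/4$, we have $\mathbf E\,OPT\ge T(V^*+\delta/1600)$.

Suppose the algorithm had $ALG\ge OPT-2\zeta T$ on every sequence. Its average payoff would be at least $T(V^*+\delta/3200)$. By (9), its lists $L_t$ would satisfy

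$$\mathbf E\sum_t|L_t\cap G|\ge\frac{kT}{200},\qquad\mathbf E\sum_tI(L_t)\le16\,\delta T.\tag{10}$$

*Information.* Fix a set $G$ with no good document in the group of $d$. Consider how making $d$ good changes the response to a list $L$ containing $d$. Clicks above $d$ are unaffected. Each outcome after $d$, including no click, changes in probability by a relative amount at most $\tau$.

Let $r_\pm$ be the probabilities that the two kinds of user reach $d$. A click on $d$ has probability at most $a$, and its relative change has size

$$\delta\,\frac{|r_+-r_-|}{r_++r_-}\le\delta\Big(\frac{c_d}k+\delta\Big).$$

Using $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$, the KL divergence of the old response law from the new one is at most

$$\kappa_d(L)=\tau^2+a\delta^2(c_d/k+\delta)^2.$$

Set $\kappa_d(L)=0$ for $d\notin L$. Summing over the documents in the groups gives $\sum_d\kappa_d(L)=O\big(\delta^2(1/k+I(L)+\delta^2)\big)$. By (10) and $1/k\le\delta$,

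$$\mathbf E\sum_t\sum_d\kappa_d(L_t)=O(\delta^3T).$$

Let $\mathbb P_d^0$ be the law of the history given that the group of $d$ has no good document, and $\mathbb P_d^1$ its law given that $d$ is good. The first event has probability $1/2$, so conditioning on it at most doubles a nonnegative expectation. By convexity over the other groups and the chain rule,

$$D_d:=\mathrm{KL}(\mathbb P^0_d\,\|\,\mathbb P^1_d)\le2\,\mathbf E\sum_t\kappa_d(L_t).$$

Let $T_d$ count the rounds in which $d$ is displayed. By Pinsker's inequality, its mean under $\mathbb P_d^1$ is at most $2\,\mathbf ET_d+T\sqrt{D_d/2}$. Each of the $kN/2$ grouped documents is good with probability $1/(2N)$. So by the Cauchy–Schwarz inequality,

$$\mathbf E\sum_t|L_t\cap G|\le\frac{kT}N+\frac T{2N}\sqrt{\frac{kN}4\sum_dD_d}\le kT\left(\frac1N+O\Big(\sqrt{\delta^3T/n}\Big)\right).$$

For small enough $c$, this contradicts (10). □

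To compare this with the upper bounds, take $n$ and $k$ as in Theorem 3, let $\rho\ge1/k$, and recall that $\alpha(\rho)\ge1-\rho$. If $\epsilon+\rho\le c$, choosing $\zeta=\epsilon+\rho$ shows that the additive loss in Theorem 1 must be $\Omega(n/(\epsilon+\rho)^2)$. Theorem 1 is then optimal up to logarithms whenever $\epsilon\ge\rho$.

Choosing $\zeta=(cn/T)^{1/3}$ shows that the minimax regret is $\tilde\Theta(n^{1/3}T^{2/3})$ for $n/c^2\le T\le cn/\rho^3$. At the top of this range the lower bound is $\Omega(\sqrt{nT/\rho})$. No bound proportional to $\sqrt{nT}$ can therefore have a better order of dependence on $\rho$.

## 6. Evaluation

We compare proved guarantees only, and have not run simulations. All rows below allow arbitrarily changing users.

| Algorithm | Payoffs | Ratio | Additive loss |
|---|---|---|---|
| Radlinski et al. (2008) | binary | $1-1/e$ | $O(k\sqrt{nT\log n})$ |
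| Pasteris et al. (2024) | valued | $1-(1-1/k)^k$ | $O(\sqrt{knT\log n})$ |
| Sort and Shuffle, $\rho=1$ | valued | $1-1/e$ | $O(\sqrt{nT}\log^{3/2}k)$ |
| Sort and Shuffle, cap $\rho$ | valued | $\alpha(\rho)$ | $\tilde O(\min\{\sqrt{nT/\rho},n^{1/3}T^{2/3}\})$ |

Radlinski et al. use a click probability of 0.8 on relevant documents as a realistic setting. There $\alpha(0.8)\approx0.688$, and Theorem 1 gives $ALG\ge0.68\,OPT-O(n)$ for all $k$ and $T$. If no user clicks on any advertisement with probability above 0.05, it gives $ALG\ge0.97\,OPT-O(n)$. By Theorem 2, both statements also hold when the cap is unknown. The hidden constants are large, and we have not tried to optimize them.

## 7. Conclusions and Extensions

We have shown that the best polynomial-time ratio for noisy users can be reached from first clicks alone, with non-binary payoffs and with an additive loss independent of the list length. We have also shown that unequal click values make learning strictly harder when click probabilities are small.

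Three questions remain open. Our lower bound does not determine the regret when $T$ is much larger than $n/\rho^3$, or when $\rho<1/k$. Cap Selection has a worse dependence on $\epsilon$ than Sort and Shuffle, and we do not know whether this is necessary. Finally, for binary payoffs the Ranked Bandits Algorithm gives a guarantee for every prefix of its list, whereas ours concerns the whole list.
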